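# The Cost of Parity for Non-Gaussian Local Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bengio, Delalleau and Le Roux showed that a Gaussian kernel machine with one width and with centers in $\{0,1\}^d$ needs $2^{d-1}$ centers to have the sign of parity at every vertex. We ask how far this extends to the scale mixtures of Gaussians, that is, the continuous radial kernels that vanish at infinity and are positive definite in every dimension. We keep their model, with arbitrary real weights and no margin requirement.

We construct one such kernel, arbitrarily close to the Gaussian, for which $d+1$ centers suffice in every dimension $d$, at a width depending on $d$. This is optimal up to a constant factor, since every kernel in the class needs more than $0.11d$ centers. When the kernel and the width are both fixed, the number of centers is always exponential in $d$. However, the base is strictly below 2 for every non-Gaussian kernel in the class at all small enough widths, and for the Laplace, Matérn and rational quadratic kernels at every width. The Gaussian is therefore the only kernel in the class that obeys the $2^{d-1}$ bound at all widths.

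## 1 Introduction

A kernel classifier predicts with the sign of a function

$$f(x)=b+\sum_{y\in Y}\alpha_y K_\sigma(x,y), \tag{1}$$

whose *centers* $y\in Y$ are training examples. A lower bound on $|Y|$ thus limits every algorithm that outputs such a function, the Support Vector Machine among them. Most local kernels in use have the form

$$K_\sigma(x,y)=\kappa\!\left(\frac{\|x-y\|^2}{\sigma^2}\right),\qquad \kappa(t)=\int e^{-rt}\,d\nu(r), \tag{2}$$

where $\sigma>0$ is the width and $\nu$ is a probability measure on $(0,\infty)$. We call these kernels **admissible**. Up to normalization, they are exactly the continuous radial kernels that vanish at infinity and are positive definite in every dimension (Schoenberg, 1938). The kernel is Gaussian when $\nu$ is a point mass. For the Laplace kernel $\kappa(t)=e^{-\sqrt t}$, the Matérn kernels and the rational quadratic kernels $\kappa(t)=(1+t)^{-a}$, the support of $\nu$ is all of $(0,\infty)$.

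Bengio, Delalleau and Le Roux (2005; 2006) argued that locality exposes kernel machines to the curse of dimensionality. Their sharpest evidence is that parity on $d$ bits requires $2^{d-1}$ Gaussians centered on the cube. The proof uses the fact that the Gaussian is a product over coordinates, which locality does not imply. We show that this distinction matters. The bound fails for every other admissible kernel at suitable widths, and a very small change to the Gaussian can bring it down to $d+1$.

Two ideas drive the upper bounds. In section 4, the kernels placed at one vertex and at its $d$ neighbors cancel almost exactly on the rest of the cube, so that a small perturbation of $\kappa$ decides the sign. In section 5, the eigenvalues of the Gram matrix of the cube are interpolated by an analytic function. This function has no zeros for the Gaussian. For other kernels at small widths it has $\Omega(d)$ complex zeros, and we show that a proportional number of middle layers of the cube can then be left without centers.

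All our statements concern what eq. 1 can represent. We do not claim that a particular training algorithm finds these representations.

## 2 The Parity Problem for Gaussian Kernels

### 2.1 Notation

Let $X_d=\{0,1\}^d$. We write $|x|$ for the Hamming weight, $|x-y|=\|x-y\|^2$ for the Hamming distance, and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Parity is $\chi(x)=(-1)^{|x|}$. A function $f$ *solves parity* if $\chi f>0$ on $X_d$. Let $N_d(\kappa,\sigma)$ be the least size of a set $Y\subseteq X_d$ for which some $f$ as in eq. 1 solves parity.

On the cube, $K_\sigma(x,y)=\varphi(|x-y|)$ with

$$\varphi(h)=\int\gamma^h\,d\mu(\gamma), \tag{3}$$

where $\mu$ is the probability measure on $(0,1)$ obtained from $\nu$ through $\gamma=e^{-r/\sigma^2}$. We write $H$ for the binary entropy and $V(k)=\sum_{j\le k}\binom dj$. For $k\le d/2$ one has $2^{dH(k/d)}/(d+1)\le V(k)\le 2^{dH(k/d)}$.

### 2.2 Earlier Bounds

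For the Gaussian, $N_d\ge 2^{d-1}$ at every width (Bengio, Delalleau and Le Roux, 2005, theorem 4.5). The same report observes that $d+1$ Gaussians suffice if the centers may leave the cube. Hajnal, Liu and Turán (2020) point out that a matching lower bound for free centers follows from the work of Basu et al. (2008). They also show that a nearest neighbor rule with prototypes in the cube needs all $2^d$ vertices. Kůrková and Sanguineti (2016) study the size of the output weights that Gaussian networks need for highly varying functions.

For other kernels, the closest results concern squared error. Simon et al. (2023) extend the hardness of parity to kernel ridge regression with rotation-invariant kernels, which needs on the order of $2^d$ random examples. Dimension arguments (see Hsu, 2025) show that no small set of centers serves all the functions $\chi_S$ at once. Neither result bounds $N_d$, where only signs count and the centers may be chosen for the target. We know of no earlier nontrivial bound on $N_d$ for non-Gaussian admissible kernels.

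## 3 Overview of the Results

We prove the following, always with centers in $X_d$.

- *There is one admissible kernel, as close to the Gaussian as desired, such that for every $d$ some width gives $N_d\le d+1$* (theorem 4.2).
- *Every admissible kernel, at every width, has $N_d>0.11d$* (theorem 4.4). The best lower bound valid for the whole class is therefore $\Theta(d)$.
- *For a fixed admissible kernel and a fixed width, $N_d\ge(1+\delta)^d$ for some $\delta>0$ and all large $d$* (theorem 5.1).
- *For a fixed non-Gaussian admissible kernel and any small enough fixed width, $N_d\le(2-\delta)^d$ for some $\delta>0$ and all large $d$* (theorem 5.4). Every width qualifies for the Laplace, Matérn and rational quadratic kernels.
- *For the Laplace kernel with a width small enough in terms of $d$, $N_d=O(1.657^d)$* (proposition 6.1).
- *The parity of $s\le d/2$ of the bits needs exactly $2^s$ centers for every admissible kernel and width* (proposition 7.1). The lower bound holds for all radial units, local or not.

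## 4 Minimum Number of Centers over All Admissible Kernels

### 4.1 Solving Parity with $d+1$ Centers

**Lemma 4.1.** *For every $d\ge1$ there are positive numbers $\xi_0,\dots,\xi_d$ and $w_0,\dots,w_d$ whose moments $u_h=\sum_i w_i\xi_i^h$ satisfy $(-1)^h(u_h-hu_{h-1})>0$ for $1\le h\le d$.*

*Proof.* Gauss–Laguerre quadrature gives $d+1$ distinct positive nodes and positive weights with $u_h=\int_0^\infty\xi^he^{-\xi}d\xi=h!$ for $0\le h\le d$. The Vandermonde matrix of the nodes is invertible. For small $\eta>0$ we can therefore change the weights, keeping them positive, so that $u_h=h!\,(1+\eta(-1)^h)$ for $0\le h\le d$. Then $u_h-hu_{h-1}=2\eta\,h!\,(-1)^h$. □

**Theorem 4.2.** *Let $0<\epsilon<1$. There is an admissible kernel, with $\nu$ supported in $[1-\epsilon,1]$ and $\nu(\{1\})\ge1-\epsilon$, such that for every $d\ge 1$ there are $\sigma_d,\rho_d>0$ for which*

$$f(x)=K_{\sigma_d}(x,0)-\rho_d\sum_{i=1}^dK_{\sigma_d}(x,e_i) \tag{4}$$

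*solves parity. Here $e_1,\dots,e_d$ are the unit vectors.*

*Proof.* Fix numbers $1>a_1>a_2>\dots>1-\epsilon$. We will choose $T_d>0$ and set $\sigma_d=T_d^{-1/2}$ and $\rho_d=e^{-a_dT_d}$. For the moment, allow $\nu$ to be any finite positive measure on $(0,\infty)$, and put

$$v_h=\rho_d^{-h}\varphi(h)=\int e^{-(r-a_d)T_dh}\,d\nu(r).$$

A vertex $x$ of weight $h$ is at distance $h-1$ from $h$ of the unit vectors and at distance $h+1$ from the others. Hence $\rho_d^{-h}\chi(x)f(x)$ equals

$$F_{d,h}(\nu)=(-1)^h\left[v_h-hv_{h-1}-\rho_d^2(d-h)v_{h+1}\right],$$

where the middle term is absent for $h=0$. Once $T_d$ is fixed, $F_{d,h}(\nu)$ is the integral against $\nu$ of a bounded function of $r$.

We construct measures $\nu_0\le\nu_1\le\cdots$ and positive numbers $T_d,c_d$ such that:

1. $\nu_d$ consists of finitely many atoms in $(a_{d+1},1]$, and its mass is less than $1+\epsilon$;
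2. $F_{j,h}(\nu_d)>c_j$ for all $1\le j\le d$ and $0\le h\le j$.

Start with the unit mass $\nu_0=\delta_1$. Given $\nu_{d-1}$, of mass $A$, take $\xi_i,w_i,u_h$ from lemma 4.1. Choose $\theta>0$ so small that adding any positive measure of mass $\theta u_0$ to $\nu_{d-1}$ preserves the mass bound and the inequalities for $j<d$. Set

$$\nu_d=\nu_{d-1}+\theta\sum_{i=0}^d w_i\,\delta_{a_d-(\log\xi_i)/T_d}.$$

Now let $T_d\to\infty$. The new atoms tend to $a_d$, and $\rho_d\to0$. All the old atoms exceed $a_d$, so $v_h\to\theta u_h$ for $h\ge1$, while $v_0=A+\theta u_0$. The limit of $F_{d,h}(\nu_d)$ is therefore

$$A+\theta u_0\quad(h=0),\qquad A-\theta(u_1-u_0)\quad(h=1),\qquad \theta(-1)^h(u_h-hu_{h-1})\quad(2\le h\le d).$$

All these numbers are positive. A large $T_d$ and a small $c_d$ complete the step.

The increasing limit $\nu$ of the $\nu_d$ has mass at most $1+\epsilon$, has a unit atom at 1, and satisfies $F_{d,h}(\nu)\ge c_d>0$ for all $d$ and all $h\le d$. Dividing it by its mass gives the required kernel. □

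**Remark 4.3.** This kernel satisfies $e^{-t}\le\kappa(t)\le e^{-(1-\epsilon)t}$ for all $t\ge0$. It is both local and local-derivative in the sense of Bengio, Delalleau and Le Roux (2005). Thus positive definiteness, smoothness and Gaussian decay together do not imply a superlinear bound valid at all widths. The values of eq. 4 far from the origin are extremely small, so there is no conflict with the squared-error bounds of section 2.2.

### 4.2 A Linear Lower Bound

We next show that the order of growth in theorem 4.2 cannot be improved. The proof builds a random path along which the distances to all the centers change according to the same law. This reduces the problem to one variable, where Descartes' rule of signs applies, as it does in (Schmitt, 2002; Basu et al., 2008). The counting of regions is classical (see Cover, 1965).

**Theorem 4.4.** *For every admissible $\kappa$, every $\sigma>0$ and every $d\ge1$, we have $N_d(\kappa,\sigma)>0.11d$.*

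*Proof.* Suppose that $f$ solves parity with $N=|Y|\le0.11d$. A constant does not solve parity, so $N\ge1$, and hence $N+1\le d$. Let $c_i=((-1)^{y_i})_{y\in Y}\in\mathbb R^N$. Flipping bit $i$ of a vertex $x$ adds $(-1)^{x_i}c_i$ to its vector of distances to the centers.

We first choose the starting point of the path. The $d$ hyperplanes $c_i^\perp$ cut $\mathbb R^N$ into at most $V(N)$ open regions. Each region determines the vertex $z$ for which $(-1)^{z_i}\langle u,c_i\rangle>0$ for all $i$ and all $u$ in the region. Since $H(0.11)<1/2$, we have $V(N)^2<2^d$. Some vertex $x$ is therefore at distance more than $N$ from all these $z$. For this $x$,

$$0\in\operatorname{conv}\{(-1)^{x_i}c_i:i\notin I\}\qquad\text{whenever }|I|\le N. \tag{5}$$

Indeed, otherwise some $u$ has positive inner product with all these vectors. After a small perturbation $u$ lies in an open region, and the vertex of that region agrees with $x$ outside $I$, which is impossible.

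Define a random path $x=x^{(0)},\dots,x^{(N+1)}$ as follows. When $I$ is the set of bits flipped so far, flip a bit outside $I$, with probabilities given by a convex combination as in eq. 5. For each $y\in Y$, each increment of $|x^{(j)}-y|$ is $\pm1$ and has conditional mean zero. With $v(\gamma)=(\gamma+\gamma^{-1})/2$, this gives

$$E\big[\gamma^{|x^{(j)}-y|}\big]=\gamma^{|x-y|}\,v(\gamma)^j\qquad(0\le j\le N+1).$$

In particular, the right side is at most 1 on $(0,1)$. Put $Q(\gamma)=\sum_y\alpha_y\gamma^{|x-y|}$, and for polynomials $R$ of degree at most $N+1$ define

$$L(R)=bR(1)+\int Q(\gamma)\,R(v(\gamma))\,d\mu(\gamma).$$

Then $L(v^j)=E[f(x^{(j)})]$, which is non-zero and has the sign $(-1)^j\chi(x)$.

The polynomial $Q$ has at most $N$ terms. By Descartes' rule it changes sign at points $\gamma_1,\dots,\gamma_q\in(0,1)$ with $0\le q\le N-1$. Let $R(v)=(v-1)\prod_{i=1}^q(v-v(\gamma_i))$. Since $v(\gamma)$ is strictly decreasing and greater than 1 on $(0,1)$, the product $Q(\gamma)R(v(\gamma))$ does not change sign there. Also $R(1)=0$. Hence $L(R)L(vR)\ge0$.

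On the other hand, all the roots of $R$ are positive, so its coefficients alternate in sign. It follows that $L(R)$ is non-zero with sign $(-1)^{q+1}\chi(x)$, and that $L(vR)$ is non-zero with the opposite sign. This is a contradiction. □

## 5 When the Kernel and the Width Are Fixed

In this section $\mu$ does not depend on $d$.

### 5.1 Exponentially Many Centers Are Needed

We use the two-constants theorem (Ransford, 1995, section 4.3) in the following form. For every nondegenerate closed interval $J\subset(0,1)$ there is $\vartheta\in(0,1)$ such that every polynomial $P$ satisfies

$$|P(0)|\le\big(\max_J|P|\big)^{\vartheta}\big(\max_{|z|=1}|P|\big)^{1-\vartheta}.$$

Estimates of this kind appear in (Borwein, Erdélyi and Kós, 1999). The underlying principle, that smoothing cannot nearly erase a sparse function on the cube, is familiar from population recovery (De, Saks and Tang, 2016).

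**Theorem 5.1.** *For every admissible $\kappa$ and every $\sigma>0$ there is $\delta>0$ such that $N_d(\kappa,\sigma)\ge(1+\delta)^d$ for all large $d$.*

*Proof.* Let $f$ solve parity with $N$ centers, scaled so that $\max_y|\alpha_y|=|\alpha_{y^*}|=1$. Write $\hat f(S)=\sum_xf(x)\chi_S(x)$ and $\hat\alpha(S)=\sum_y\alpha_y\chi_S(y)$. For $S\ne\emptyset$, eq. 3 gives

$$\hat f(S)=\lambda_{|S|}\hat\alpha(S),\qquad\lambda_k=\int(1-\gamma)^k(1+\gamma)^{d-k}d\mu(\gamma). \tag{6}$$

Because $f$ solves parity, $|\hat f(S)|\le\sum_x|f(x)|=\hat f(\{1,\dots,d\})\le\lambda_dN\le N$. Choose $0<a<a'<1$ with $w=\mu([a,a'])>0$. Then

$$|\hat\alpha(S)|\le \frac Nw\,(1-a')^{-|S|}(1+a)^{-(d-|S|)}\qquad(S\neq\emptyset).$$

Let $P(z)=\sum_y\alpha_yz^{|y-y^*|}$. We have $|P(0)|=1$, and $|P|\le N$ on the unit circle. For $0<p<1/2$,

$$P(1-2p)=\sum_Sp^{|S|}(1-p)^{d-|S|}\chi_S(y^*)\hat\alpha(S).$$

Treating $S=\emptyset$ separately, we obtain

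$$|P(1-2p)|\le N(1-p)^d+\frac Nw\left(\frac p{1-a'}+\frac{1-p}{1+a}\right)^d.$$

For a small fixed $p_0>0$ there is thus $\theta<1$ such that $|P|\le(2N/w)\theta^d$ on $J=[1-4p_0,1-2p_0]$. The two-constants theorem now gives $1\le N(2\theta^d/w)^\vartheta$, where $\theta,w,\vartheta$ do not depend on $d$. □

### 5.2 Complex Zeros of the Spectrum

Substitute $\gamma=\tanh s$. Let $\mu_0$ be the resulting distribution of $s\in(0,\infty)$, and define

$$d\mu_d(s)=(\cosh s)^{-d}\,d\mu_0(s),\qquad\Lambda_d(\zeta)=\int e^{-\zeta s}\,d\mu_d(s).$$

The function $\Lambda_d$ is finite and positive on $[-d,d]$, and analytic for $\operatorname{Re}\zeta>-d$. It interpolates the eigenvalues of eq. 6, since $\lambda_k=\Lambda_d(2k-d)$. Let $Z_d(\epsilon)$ be the number of its zeros in the disc $|\zeta|<\epsilon d$, counted with multiplicity. For the Gaussian, $Z_d(\epsilon)=0$.

We need a compactness theorem (Hörmander, 1990, theorem 4.1.9). Let $u_d$ be subharmonic functions on a disc that are uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$, and along it $\limsup u_d\le u$ at every point.

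**Lemma 5.2.** *Let $0<\epsilon<1$. If the support of $\mu$ contains two points of $(0,\epsilon)$, then $\liminf_{d\to\infty} Z_d(\epsilon)/d>0$.*

*Proof.* The functions $u_d(z)=d^{-1}\log|\Lambda_d(dz)|$ are subharmonic on $|z|<\epsilon$. For real $x\in(-1,1)$, $u_d(x)$ is the logarithm of the $L^d(\mu_0)$ norm of $e^{-xs}/\cosh s$. It therefore increases with $d$ to the continuous function

$$U(x)=\max_{s\in\Sigma}\,(-xs-\log\cosh s),$$

where $\Sigma$ is the support of $\mu_0$ in $[0,\infty)$. Moreover $u_d(z)\le u_d(\operatorname{Re}z)\le U(\operatorname{Re}z)$.

Suppose that $Z_d(\epsilon)/d\to0$ along a subsequence, and extract from it a limit $u$ as above. The measure $\Delta u_d$ has mass $2\pi Z_d(\epsilon)/d$, so $u$ is harmonic. The inequality $u(z)\le U(\operatorname{Re}z)$ holds almost everywhere, hence everywhere by continuity. On the real axis we also have $U=\lim u_d\le u$. So $U=u$ on $(-\epsilon,\epsilon)$, and $U$ is real analytic there.

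Let $s_1=\min\Sigma$. For $x\ge0$ we have $U(x)=-xs_1-\log\cosh s_1$, and by analyticity this formula holds on all of $(-\epsilon,\epsilon)$. By hypothesis there is $s_2\in\Sigma$ with $s_2>s_1$ and $\tanh s_2<\epsilon$. At $x=-\tanh s_2$, the function $-xs-\log\cosh s$ has its unique maximum at $s=s_2$. This contradicts the formula. □

### 5.3 Removing the Middle Layers

The next lemma links these zeros to parity. It starts from linear programming duality and symmetrization, as is usual for sign representations (Minsky and Papert, 1969; Aspnes et al., 1994).

**Lemma 5.3.** *There are absolute constants $\epsilon,\eta\in(0,1/5)$ with the following property. Suppose that $\mu((0,\epsilon))>0$ and that $d$ is large enough in terms of $\mu$. Let $0\le p\le\eta d$ be an integer, let $k=\lfloor d/2\rfloor-p$, and let*

$$Y=\{y\in X_d:\ |y|<k\ \text{ or }\ |y|>d-k\}.$$

*If no $f$ with centers in $Y$ and $b=0$ solves parity, then $Z_d(\epsilon)\le3p+2$.*

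*Proof.* Fix $\tau=1/200$, $\beta=(\log\cosh\tau)/(2\tau)$ and $c=\beta^2/4$. Then $\beta\le\tau/4$, and by convexity $\log\cosh s\ge2\beta s$ for $s\ge\tau$. We require $\epsilon\le\beta/10$ and $\eta<1/5$, so that $k\ge d/4$ for large $d$. The final choice of $\epsilon$ and $\eta$ is made in step 4. Write $D=\lfloor d/2\rfloor$, $\Lambda=\Lambda_d$ and $w=\mu((0,\epsilon))$.

*Step 1: a dual certificate.* By Gordan's theorem of the alternative, there is a non-zero function $m\ge0$ on $X_d$ such that

$$g(y)=\sum_xm(x)(-1)^{|x-y|}\varphi(|x-y|)$$

vanishes on $Y$. The set $Y$ is invariant under complementing all bits. After adding to $m$ its image under this map, we may assume that $m$ and $g$ are invariant too. Define

$$M(t)=\sum_xm(x)(\sinh t)^{|x|}(\cosh t)^{d-|x|},$$

and define $G(t)$ from $g$ in the same way. For $\gamma=\tanh s$ we have

$$\cosh t-\gamma\sinh t=\frac{\cosh(t-s)}{\cosh s},\qquad \sinh t-\gamma\cosh t=\frac{\sinh(t-s)}{\cosh s}.$$

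Summing over $y$ one coordinate at a time therefore gives

$$G(t)=\int M(t-s)\,d\mu_d(s). \tag{7}$$

Both $M$ and $G$ are forms of degree $d$ in $e^t$ and $e^{-t}$. Changing the sign of the second variable exchanges $\sinh$ and $\cosh$, so by invariance only its even powers occur. Thus

$$M(t)=\sum_{\omega\in\Omega}M_\omega e^{\omega t},\qquad G(t)=\sum_{\omega\in\Omega}G_\omega e^{\omega t},\qquad \Omega=\{d-4i:0\le i\le D\}.$$

By eq. 7, $G_\omega=\Lambda(\omega)M_\omega$, so $G$ is not identically zero. Since $g(y)=0$ for $|y|<k$, the function $G$ vanishes to order at least $k$ at $t=0$. In other words, $\sum_\omega G_\omega\omega^j=0$ for $j<k$.

*Step 2: normalization.* Let

$$W(\zeta)=\prod_{\omega\in\Omega}(\zeta-\omega),\qquad P(\zeta)=W(\zeta)\sum_\omega\frac{G_\omega}{\zeta-\omega}.$$

The last sum is $O(|\zeta|^{-k-1})$ at infinity, so $P$ is a non-zero polynomial of degree at most $D-k=p$. Scale $m$ so that the maximum of $|P|$ on $|\zeta|\le\epsilon d$ equals $W_0=2^DD!$. The maximum principle, applied to $P(\zeta)/\zeta^p$ outside this disc, gives

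$$|P(\zeta)|\le W_0\max\{1,|\zeta|/(\epsilon d)\}^p. \tag{8}$$

We have $P(\omega)=G_\omega W'(\omega)$ and $|W'(d-4i)|=4^Di!\,(D-i)!$. Consequently

$$|G_{d-4i}|\le\epsilon^{-p}\,2^{-D}\binom Di. \tag{9}$$

Put $A=\epsilon^{-p}e^{4\epsilon d}/w\ge1$. Since $\gamma<\epsilon$ implies $s<2\epsilon$, we have $\mu_d((0,2\epsilon))\ge we^{-2\epsilon d}\ge1/A$, and $\Lambda(\omega)\ge we^{-4\epsilon d}$ for $\omega\in\Omega$. From eq. 9 we obtain three bounds:

$$\sum_\omega|M_\omega|\le A,\qquad\sum_{\omega<-\beta d}|G_\omega|\le Ae^{-cd},\qquad|G(2\tau)|\le Ae^{-cd}. \tag{10}$$

The first follows from $M_\omega=G_\omega/\Lambda(\omega)$. The second is Hoeffding's inequality for the event $i-D/2>\beta d/4$. For the third, note that $|G|\le\epsilon^{-p}e^d$ on the unit circle. The Schwarz lemma then gives $|G(2\tau)|\le\epsilon^{-p}e^d\,100^{-d/4}\le Ae^{-d/10}$.

*Step 3: positivity makes $M$ small near zero.* Let $\ell(\omega)=\max\{\beta d,-\omega\}$ and

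$$B=\sum_\omega|M_\omega|\int_{s>\tau}e^{\ell(\omega)s}\,d\mu_d(s).$$

If $\omega\ge-\beta d$, the integral is at most $e^{-\beta\tau d}\le e^{-cd}$. If $\omega<-\beta d$, it is at most $\Lambda(\omega)$, so the corresponding term is at most $|G_\omega|$. By eq. 10, $B\le2Ae^{-cd}$.

Because $m\ge0$, the Taylor coefficients of $M$ are non-negative. Take $t=2\tau$ in eq. 7. The integrand is non-negative for $s\le2\tau$, and it is at least $M(\tau)$ for $s<2\epsilon$. The range $s>2\tau$ contributes at most $B$ in absolute value. Hence $M(\tau)/A\le|G(2\tau)|+B$, and

$$|M(u)|\le M(\tau)\le3A^2e^{-cd}\qquad(|u|\le\tau). \tag{11}$$

*Step 4: $P$ is close to a multiple of $\Lambda$.* For $|\zeta|\le5\epsilon d$, consider the analytic function

$$E(\zeta)=\sum_\omega M_\omega\frac{\Lambda(\omega)-\Lambda(\zeta)}{\zeta-\omega}=\int\!\!\int_0^se^{-\zeta(s-u)}M(-u)\,du\,d\mu_d(s).$$

By eq. 11, the range $s\le\tau$ contributes at most $\tau e^{5\epsilon\tau d}M(\tau)\le3A^3e^{-cd}$. For large $d$ we have $\ell(\omega)-5\epsilon d\ge\beta d/2\ge1$, so

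$$\int_0^se^{5\epsilon d(s-u)}e^{-\omega u}\,du\le e^{\ell(\omega)s}.$$

The range $s>\tau$ thus contributes at most $B$. Altogether, $|E(\zeta)|\le5A^3e^{-cd}$.

We also need to bound $W$ on this disc. The set $\Omega$ has at most $n=\lfloor d/4\rfloor+1$ non-negative elements and at most $n$ negative ones. In each group, the $j$-th smallest modulus is at most $4j$. With $q=\lceil2\epsilon d\rceil$, Stirling's formula gives

$$|W(\zeta)|\le\prod_{j=1}^n\big(4(j+q)\big)^2=(4^nn!)^2\binom{n+q}{q}^2\le W_0\,d^{C}e^{C\epsilon\log(1/\epsilon)d}$$

for an absolute constant $C$. Therefore

$$|W(\zeta)E(\zeta)|\le 5w^{-3}d^C\,W_0\exp\Big(d\big[-c+12\epsilon+(C\epsilon+3\eta)\log(1/\epsilon)\big]\Big).$$

Choose $\epsilon$, and then $\eta$, so small that the bracket is negative. These choices do not depend on $\mu$. For large $d$ we then have $|WE|\le W_0/2$ on $|\zeta|\le5\epsilon d$.

*Step 5: counting zeros.* The function

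$$\Phi(\zeta)=P(\zeta)-W(\zeta)E(\zeta)=\Lambda(\zeta)\,W(\zeta)\sum_\omega\frac{M_\omega}{\zeta-\omega}$$

is $\Lambda$ times a polynomial. At some point $\zeta_0$ with $|\zeta_0|\le\epsilon d$ we have $|\Phi(\zeta_0)|\ge W_0/2$. By eq. 8, $|\Phi|\le2\cdot5^pW_0$ on the disc $|\zeta-\zeta_0|\le4\epsilon d$. By Jensen's formula, $\Phi$ has at most $\log_2(4\cdot5^p)\le3p+2$ zeros in the disc $|\zeta-\zeta_0|\le2\epsilon d$. This disc contains all the zeros counted by $Z_d(\epsilon)$. □

**Theorem 5.4.** *Let $\kappa$ be admissible and not Gaussian. For every sufficiently small $\sigma$ there is $\delta>0$ such that $N_d(\kappa,\sigma)\le(2-\delta)^d$ for all large $d$. If $\nu$ has unbounded support, this holds for every $\sigma>0$.*

*Proof.* Take $\epsilon,\eta$ from lemma 5.3. The support of $\nu$ contains two positive points, so for small $\sigma$ the support of $\mu$ contains two points of $(0,\epsilon)$. If $\nu$ has unbounded support, this is true for every $\sigma$. By lemma 5.2, $Z_d(\epsilon)\ge c'd$ for some $c'>0$ and all large $d$.

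Let $p=\lfloor\min\{\eta,c'/4\}\,d\rfloor$. For large $d$ we have $3p+2<Z_d(\epsilon)$, so parity can be solved with centers in the set $Y$ of lemma 5.3. Hoeffding's inequality gives $|Y|\le2^{d+1}e^{-2p^2/d}$. □

Together with the bound of Bengio, Delalleau and Le Roux, this characterizes the Gaussian.

**Corollary 5.5.** *An admissible kernel satisfies $N_d(\kappa,\sigma)\ge2^{d-1}$ for all $d$ and $\sigma$ if and only if it is Gaussian. The same equivalence holds for the weaker requirement that $N_d(\kappa,\sigma)\ge2^{d-o(d)}$ for each fixed $\sigma$.*

**Remark 5.6.** For the Laplace, Matérn and rational quadratic kernels at any fixed width, theorems 5.1 and 5.4 give $(1+\delta)^d\le N_d\le(2-\delta)^d$ for large $d$. The constant $\delta$ depends on the kernel and the width. It is not explicit, because lemma 5.2 relies on compactness.

## 6 An Explicit Bound for Narrow Laplace Kernels

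For a very narrow Laplace kernel the saving can be seen directly. A center at depth $j$ inside a Hamming ball can decide both its own label and the labels of vertices at distance $j$ outside the ball.

**Proposition 6.1.** *Let $K_\sigma(x,y)=e^{-\|x-y\|/\sigma}$. For every $d\ge 2$ and every $\sigma$ small enough in terms of $d$, we have $N_d\le d^{O(1)}(4\sqrt2-4)^d=O(1.657^d)$.*

*Proof.* Let $a=(2-\sqrt2)/4$ and $k=\lfloor ad\rfloor$. Choose $\lceil d\,2^d/V(2k)\rceil$ vertices independently at random. The expected number of vertices farther than $2k$ from all of them is at most $2^de^{-d}<1$. So there is a set $\mathcal C$ of at most this size such that the Hamming distance $r(x)$ from $x$ to $\mathcal C$ never exceeds $2k$. Let $Y=\{y:r(y)\le k\}$. Then

$$|Y|\le|\mathcal C|\,V(k)\le d^{O(1)}2^{d(1+H(a)-H(2a))}=d^{O(1)}(4\sqrt2-4)^d.$$

For $y\in Y$ put $i(y)=k-r(y)$ and $\alpha_y=\chi(y)e^{\sqrt{i(y)/2}/\sigma}$, and take $b=0$. This gives

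$$f(x)=\sum_{y\in Y}\chi(y)\,e^{s(x,y)/\sigma},\qquad s(x,y)=\sqrt{i(y)/2}-\sqrt{|x-y|}.$$

As $\sigma\to0$, the maximizers of $s(x,\cdot)$ dominate the sum. It suffices to show that they are all at even distance from $x$.

Suppose that $x\in Y$. Since $i(y)\le i(x)+|x-y|$, we have $s(x,y)\le s(x,x)+\sqrt{|x-y|/2}-\sqrt{|x-y|}$. The only maximizer is $x$ itself.

Otherwise $r(x)=k+j$ with $1\le j\le k$, and $|x-y|\ge i(y)+j$ for all $y\in Y$. By strict concavity, $\sqrt{i+j}\ge\sqrt{i/2}+\sqrt{j/2}$, with equality only for $i=j$. Hence $s(x,y)\le-\sqrt{j/2}$, with equality exactly when $i(y)=j$ and $|x-y|=2j$. Equality is attained by the vertex $2j$ steps along a shortest path from $x$ to $\mathcal C$. All maximizers are therefore at distance $2j$. □

## 7 A Bound That Holds for Every Radial Kernel

Theorem 4.2 relies on parity being a function of the distance to a vertex. Dropping half of the bits from the parity removes this feature and gives an exponential bound that is independent of the kernel. The proof is a pairing argument, similar in spirit to those used for sparse threshold representations by Krause and Pudlák (1997).

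**Proposition 7.1.** *Let $S=\{1,\dots,s\}$ with $1\le s\le d/2$. Let $f(x)=b+\sum_{y\in Y}\psi_y(|x-y|)$, where $Y\subseteq X_d$ and the $\psi_y$ are arbitrary real functions. If $\chi_Sf>0$ on $X_d$, then $|Y|\ge2^s$. Every admissible kernel attains this bound at every width.*

*Proof.* Partition $X_d$ into the $2^s$ sets $C_t=\{x:x_i\oplus x_{s+i}=t_i\text{ for all }i\le s\}$. If $|Y|<2^s$, some $C_t$ contains no center. For each $y\in Y$, choose $i\le s$ with $y_i\oplus y_{s+i}\ne t_i$. Every $x\in C_t$ agrees with $y$ in exactly one of the bits $i$ and $s+i$. Flipping both bits is thus an involution of $C_t$ that preserves $|x-y|$ and reverses $\chi_S$. So $\sum_{x\in C_t}\chi_S(x)\psi_y(|x-y|)=0$, and the constant term cancels in the same way. This contradicts $\chi_Sf>0$.

For the upper bound, sum over the $2^s$ vertices $y$ supported in $S$:

$$\sum_y\chi(y)\varphi(|x-y|)=\chi_S(x)\int(1-\gamma)^s\,\gamma^{x_{s+1}+\dots+x_d}\,d\mu(\gamma).$$

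The integral is positive. □

## 8 Conclusion

Among admissible kernels, only the Gaussian needs $2^{d-1}$ centers for parity at every width. An exponential bound holds for each fixed kernel and width, but the best bound that holds uniformly over the class is linear in $d$. The parity of half of the bits is exponentially hard for all radial units centered on the cube, and the proof of this uses their symmetry and not their locality.

Two questions remain open. We do not know the exact exponential rate for the Laplace or Matérn kernels at a fixed width. We also do not know whether these particular kernels need exponentially many centers when the width may depend on $d$.
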